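# Critical decay exponents in non-Hermitian Gaussian block ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the threshold of stability, the mean squared norm of a solution of $\dot u=Ju$ decays as $t^{-\gamma}$. Mehlig and Chalker found $\gamma=1/2$ in Girko's ensemble, and $\gamma=3/2$ and $0$ in its Hermitian and anti-Hermitian limits. Here all possible exponents are determined for flat Gaussian block ensembles. These are affine combinations of independent GUE matrices with fixed matrix coefficients, in which every matrix element, in every basis, has variance of order $1/N$. The limit $N\to\infty$ is taken before $t\to\infty$. The exponent is always one of $3/2,\ 1,\ 3/4,\ 2/3,\ 1/2,\ 1/4,\ 1/6,\dots$ or $0$, and each value is realized by an example. An exponent above $1/2$ requires that $K(J-iy)$ be Hermitian for some deterministic invertible $K$ and real $y$. It is also shown that, without flatness and for any polynomial in independent GUE matrices, the decay at threshold is never faster than $t^{-3/2}$.

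**Contents.** I. Introduction. II. Formulation of the problem. III. Polynomial ensembles. IV. Flat block ensembles. V. Summary and discussion of the results. VI. Implications. VII. Conclusions.

## I. Introduction

Linear equations $\dot u=Ju$ with a large random matrix $J$ are standard models for the stability of ecosystems and neural networks [1]. When $J$ is tuned to the threshold of stability, solutions relax as a power of time. For Hermitian $J$ the power is fixed by the density of eigenvalues at the edge of the spectrum. For non-Hermitian $J$ it also depends on the eigenvectors.

Mehlig and Chalker [2] quantified this dependence. Let $S(t)$ be the mean squared norm of the solution at large matrix size $N$. In Girko's ensemble with correlation parameter $\tau$, they found $S(t)\propto t^{-1/2}$ for $|\tau|<1$, $S(t)\propto t^{-3/2}$ for $\tau=1$, and no decay for $\tau=-1$. At $\tau=0$, the same eigenvalues with orthogonal eigenvectors would give $t^{-3/2}$. They hoped that such ensembles would be a guide to matrices with more structure.

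Erdős, Krüger and Renfrew confirmed this for large classes. They proved the $t^{-1/2}$ law for centered matrices with a variance profile, and the $t^{-3/2}$ law in the Hermitian case [3]. They extended the $t^{-1/2}$ law to nonnegative, imperfect correlations between $J_{kl}$ and $J_{lk}$, and corrected the formula of [2] for Girko's ensemble [4]. Related work treats deterministic deformations [5], the shape of the spectral boundary [6], and the stationary covariance near threshold [7]. To our knowledge, it has not been determined which exponents are possible, or whether any lie between $1/2$ and $3/2$.

We answer both questions for flat Gaussian block ensembles, defined in Sec. II, with $N\to\infty$ taken first. We show that $S(t)\sim Ct^{-\gamma}$, where

$$\gamma\in\Big\{\tfrac32,\ 1,\ \tfrac34,\ \tfrac23\Big\}\ \cup\ \Big\{\tfrac1{2k}:k=1,2,\dots\Big\}\ \cup\ \{0\}, \tag{1}$$

and that every one of these values occurs. For example, let $H$ be a GUE matrix, and let $b$ be diagonal with half of its entries $+1$ and half $-1$. For small fixed $\eta>0$, the matrix

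$$J=(i+\eta b)^{-1}(H-b) \tag{2}$$

is at threshold and has $S(t)\sim C/t$. The four exponents above $1/2$ occur only if $J$ has a hidden Hermitian structure. In all other flat block ensembles, the Mehlig–Chalker law $t^{-1/2}$ is a lower bound at threshold. For arbitrary polynomials in GUE matrices we prove the lower bound $t^{-3/2}$.

Several ingredients come from earlier work. The equations for the one- and two-point Green functions are matrix versions of those in [2,4]. The calculation that excludes branch points of order four or more is adapted from the analysis of Hermitian edges and cusps in [8]. Our comparison of two Green functions is a quantitative form of a uniqueness argument for matrix product states [9]. The resolvent bound of Sec. III B is a quantitative form of Miyagawa's theorem that the $L^2$ spectrum of a polynomial in semicircular operators equals its spectrum [10]. The main new step is an inequality between different sheets of the Green function, which limits how closely the spectrum can follow the imaginary axis near a branch point.

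Section II defines the ensembles and their Green functions. Section III treats polynomial ensembles, and Sec. IV contains the classification and the examples. The theorems are collected in Sec. V. Section VI gives some consequences and Sec. VII concludes.

## II. Formulation of the problem

### A. Ensembles

Let $H_1,\dots,H_d$ be independent $n\times n$ matrices from the Gaussian unitary ensemble (GUE), with entries of variance $1/n$. A *block ensemble* is

$$J=A_0\otimes 1+\sum_{i=1}^d A_i\otimes H_i, \tag{3}$$

where the $A_i$ are fixed complex $m\times m$ matrices and $N=mn$. A *polynomial ensemble* is any fixed noncommutative polynomial in the $H_i$ with $m\times m$ coefficients.

We write $A$ for $A\otimes1$, $\operatorname{tr}$ for the normalized trace, and $\|\cdot\|_F$ for the Frobenius norm. Sums over $i$ run from $1$ to $d$. Positive constants $c,C$, and those implied by $\asymp$, may depend on the ensemble.

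A block ensemble is *flat* if

$$\sum_i|\langle\xi|A_i|\xi'\rangle|^2>0\qquad\text{for all nonzero }\xi,\xi'\in\mathbb C^m. \tag{4}$$

Equivalently, $\sum_iA_iXA_i^\dagger\ge c\operatorname{Tr}X$ for all $X\ge0$. If $u,v\in\mathbb C^m\otimes\mathbb C^n$ are unit vectors with reduced density matrices $\varrho_u,\varrho_v$, then $\langle u|J|v\rangle$ has variance $n^{-1}\sum_i\operatorname{Tr}\varrho_uA_i\varrho_vA_i^\dagger$. Flatness therefore says that all these variances are of order $1/N$. It allows perfect correlation between $J_{kl}$ and $J_{lk}$.

Girko's ensemble is flat for every $\tau\in[-1,1]$: take $m=1$, $A_1=\sqrt{(1+\tau)/2}$ and $A_2=i\sqrt{(1-\tau)/2}$. For any $m$, an $N\times N$ GUE matrix $H$ has the form (3), with the $\sqrt m\,A_i$ an orthonormal basis of Hermitian matrices. In that case $\sum_iA_iXA_i=\operatorname{tr}X$. Ginibre's ensemble is $(H+iH')/\sqrt2$.

### B. Time evolution at threshold

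Let $u_t=e^{tJ}u_0$, with $u_0$ uniformly distributed on the unit sphere. The average of $\langle u_t|u_t\rangle$ over $u_0$ is $N^{-1}\operatorname{Tr}e^{tJ^\dagger}e^{tJ}$. In terms of the eigenvalues and the overlap matrix of [2], it equals $N^{-1}\sum_{\alpha\beta}O_{\alpha\beta}e^{t(\lambda_\alpha+\bar\lambda_\beta)}$.

To describe its limit, take a Hilbert space with orthonormal basis $e_I$ indexed by words $I=i_1\cdots i_k$, including the empty word. Put $\ell_ie_I=e_{iI}$ and $s_i=\ell_i+\ell_i^\dagger$. The $s_i$ are free semicircular operators. For a matrix $Y$ over the algebra they generate, define

$$Y_I=\langle e_I|Y|e_\emptyset\rangle,\qquad \langle Y',Y\rangle=\sum_I\operatorname{tr}Y_IY_I'^\dagger,\qquad\|Y\|_2^2=\langle Y,Y\rangle .$$

This is the $L^2$ norm of a faithful trace. Let $x$ be obtained from $J$ by replacing each $H_i$ with $s_i$. By Voiculescu's theorem and the boundedness of $\|H_i\|$ [11], almost surely

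$$S(t):=\lim_{n\to\infty}\frac1N\operatorname{Tr}e^{tJ^\dagger}e^{tJ}=\|e^{tx}\|_2^2. \tag{5}$$

The ensemble is *critical* if $\limsup_{t\to\infty}t^{-1}\log S(t)=0$. Every ensemble becomes critical when a suitable real constant is subtracted from $J$.

### C. Green functions and the Bethe–Salpeter equation

Consider $\mathcal L(z)=zE-A_0-\sum_iA_i\otimes s_i$. For a block ensemble we take $E=1$, so that $\mathcal L(z)=z-x$. For a polynomial ensemble, the standard linearization (see [12]) supplies larger matrices $E,A_i$ such that

$$\mathcal L(z)=U\operatorname{diag}(z-x,1)\,V.$$

Here $U,V$ are invertible matrices of polynomials in the $s_i$, independent of $z$, and $(z-x)^{-1}$ is the upper left corner of $\mathcal L(z)^{-1}$.

For $z$ outside the spectrum of $x$, put $R=\mathcal L(z)^{-1}$ and $G=R_\emptyset$. Let $r_i$ delete a final letter $i$ from a word and annihilate all other words. Let $\Pi$ project onto $e_\emptyset$. Then $[r_i,s_j]=\delta_{ij}\Pi$, so $[r_i,R]=R(A_i\otimes\Pi)R$. Applying this to $e_\emptyset$ gives $R_{Ii}=R_IA_iG$, and hence

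$$R_{i_1\cdots i_k}=GA_{i_1}GA_{i_2}\cdots GA_{i_k}G. \tag{6}$$

The identity $(\mathcal LR)_\emptyset=1$ becomes the self-consistent Born equation

$$G^{-1}+\Sigma[G]=zE-A_0,\qquad\Sigma[X]=\sum_iA_iXA_i. \tag{7}$$

For a tuple of matrices $B=(B_i)$, let $\rho_B$ be the spectral radius of $X\mapsto\sum_iB_iXB_i^\dagger$. Thus

$$\rho_B=\lim_{k\to\infty}\Big(\sum_{i_1,\dots,i_k}\|B_{i_1}\cdots B_{i_k}\|_F^2\Big)^{1/k}. \tag{8}$$

It is unchanged by a simultaneous similarity or by taking adjoints. By the Cauchy–Schwarz inequality, the map $X\mapsto\sum_iB_iXC_i^\dagger$ has spectral radius at most $\sqrt{\rho_B\rho_C}$.

For invertible $G$, the tuples $(GA_i)$ and $((A_iG)^\dagger)$ have the same radius, which we call $\rho(G)$. The *stability margin* is

$$\psi(G)=1-\rho(G).$$

The coefficients (6) are square summable exactly when $\psi(G)>0$. Summing over words solves the Bethe–Salpeter equation. With $G=G(z)$ and $G'=G(z')$,

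$$\langle R(z'),R(z)\rangle=\operatorname{tr}\,(1-\Phi_{G,G'})^{-1}[GG'^\dagger],\qquad\Phi_{G,G'}[X]=\sum_iGA_iXA_i^\dagger G'^\dagger. \tag{9}$$

The same formula, with constant projections inserted, holds for corners of $R$.

When $\psi(G)>0$, the map $X\mapsto X-G\Sigma[X]G$ is invertible. So $G(z)$ is a nondegenerate solution of a polynomial system and is an algebraic function of $z$. Consequently (9) is algebraic in $z$ and $\bar z'$.

## III. Polynomial ensembles

### A. Existence of an exponent

We use the regularity and monodromy theorems for periods [13] in the following form. Let $f(z,s)$ be an algebraic function, holomorphic for $z$ near a circle and $s$ in a disc. Then $\oint f(z,s)\,dz$ satisfies a linear differential equation in $s$ with polynomial coefficients, all of whose singular points are regular and have rational exponents.

**Lemma 1.** *For a critical polynomial ensemble there are a rational $\gamma$, an integer $\kappa\ge0$ and a nonzero finite sum $P(t)=\sum_\omega P_\omega e^{i\omega t}$ with real frequencies such that, as $t\to\infty$,*

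$$S(t)=t^{-\gamma}(\log t)^\kappa\,[P(t)+o(1)]\qquad\text{and}\qquad S(t)\asymp t^{-\gamma}(\log t)^\kappa. \tag{10}$$

*Proof.* The Laplace transform $\hat S(s)=\int_0^\infty e^{-st}S(t)\,dt$ is holomorphic for $\operatorname{Re}s>0$ and extends holomorphically to $|s|>2\|x\|$. For a large circle and still larger $\operatorname{Re}s$,

$$\hat S(s)=\frac1{2\pi i}\oint\big\langle(\overline{s-z}-x)^{-1},(z-x)^{-1}\big\rangle\,dz .$$

The integrand is algebraic by (9), so the theorem above applies. Hence $\hat S$ continues a short distance to the left of the imaginary axis, apart from horizontal cuts ending at finitely many points $i\omega$. Near such a point it is a finite sum of terms $(s-i\omega)^\alpha\log^l(s-i\omega)$ times holomorphic functions, with $\alpha$ rational.

Write $S(t)=(2\pi i)^{-1}\oint e^{st}\hat S(s)\,ds$ and push the contour to the left. Up to an exponentially small error, only loops around the cuts remain. Each singular term contributes $e^{i\omega t}\partial_\alpha^l[t^{-\alpha-1}/\Gamma(-\alpha)]$ to an asymptotic expansion. The expansion at $i\omega$ vanishes identically only if $\hat S$ is holomorphic there. This cannot happen at every $\omega$, since $S$ would then decay exponentially. Collecting the dominant terms gives the first statement.

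Since $P$ is almost periodic, every interval of some fixed length contains a point where $|P|\ge c$. Also $S(t+u)\ge e^{-2|u|\|x\|}S(t)$. Together these give the second statement. ∎

### B. The lower bound

Put $\beta_k^2=\sum_{|I|=k}\|R_I\|_F^2$ and $F=\sum_k\beta_k^2$. The Haagerup–Bożejko inequality [14] states that $\|Y\|\le(k+1)\|Y\|_2$ for a scalar $Y$ supported on words of length $k$. Applied to each entry of $R$, it gives $\|R\|\le C\sum_k(k+1)\beta_k$.

By (6), $R_{IiI'}=R_IA_iR_{I'}$, so $\beta_{k+l+1}\le C\beta_k\beta_l$. A word of length $k$ can be cut at four of its letters in $\binom k4$ ways. Therefore $\sum_k\binom k4\beta_k^2\le CF^5$. Splitting the sum at $L\ge4$ and using Cauchy–Schwarz,

$$\sum_k(k+1)\beta_k\le C\big(L^{3/2}F^{1/2}+L^{-1/2}F^{5/2}\big).$$

Choose $L=4+F$ and undo the linearization. For all $z$ outside the spectrum we obtain

$$\|(z-x)^{-1}\|\le C\big(1+\|(z-x)^{-1}\|_2\big)^4. \tag{11}$$

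Suppose that the ensemble is critical, and let $a+iy$ be a point of the spectrum of $x$ with largest real part. Then $a\ge0$, since otherwise $S$ decays exponentially. At $z=a+\epsilon+iy$, the bound (11) gives

$$\frac1\epsilon\le C\Big(1+\int_0^\infty e^{-(a+\epsilon)t}\sqrt{S(t)}\,dt\Big)^4.$$

Letting $\epsilon\to0$ shows that $a=0$ and that the integral is at least $c\epsilon^{-1/4}$. By (10), this forces $\gamma\le3/2$. Hence

$$S(t)\ge c\,(1+t)^{-3/2}\qquad(t\ge0). \tag{12}$$

## IV. Flat block ensembles

In Secs. IV A–E the ensemble is a flat, critical block ensemble. By Sec. III B, $G(z)$ is defined for $\operatorname{Re}z>0$, and $\psi(z):=\psi(G(z))$ is positive there.

### A. The stability margin

For invertible $G$, flatness implies that $\Phi_{G,G}$ maps nonzero positive semidefinite matrices to positive definite ones. The Perron–Frobenius theorem for such maps [15] says that the spectral radius is an algebraically simple eigenvalue, larger in modulus than all others, with positive definite left and right eigenvectors. So $\psi(G)$ is real analytic in $G$. Pairing (9) with the left eigenvector gives

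$$\|R\|_2^2\asymp1/\psi(G) \tag{13}$$

whenever $\psi(G)>0$ and $G$ ranges over a compact set of invertible matrices.

Flatness also gives $\Phi_{G,G}[GG^\dagger]\ge c\|G\|_F^2\,GG^\dagger$, so $\rho(G)\ge c\|G\|_F^2$. Thus $G(z)$ is bounded. By (7), $G(z)^{-1}$ is bounded on bounded sets. Being algebraic and bounded, $G$ has a convergent Puiseux expansion at every point of the imaginary axis. In particular, $G$ and $\psi$ are continuous on the closed half-plane.

By (8), $\rho(G(z))$ is subharmonic: along $k=2^j$ it is a decreasing limit of subharmonic functions. So $\psi(z)$ is positive and superharmonic, and it tends to $1$ at infinity. The minimum principle on a strip gives

$$\psi(z)\ge c\operatorname{Re}z\qquad(0\le\operatorname{Re}z\le1). \tag{14}$$

We call $iy$ a *contact point* if $\psi(iy)=0$. The contact points form a compact set.

### B. Comparison of two Green functions

**Lemma 2.** *Let $G,G'$ be invertible and let $\Delta\neq0$.*

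*(a) If $G\Sigma[\Delta]G'=\Delta$, then $\psi(G)+\psi(G')\le0$. If also $G'=G$ and $\psi(G)=0$, there is an invertible $K$ such that $KG^{-1}$ and $KA_1,\dots,KA_d$ are Hermitian.*

*(b) If $\Phi_{G,G'}[\Delta]=\Delta$, then $\psi(G)+\psi(G')\le-c\|G-G'\|^2$. The constant is uniform on compact sets of invertible matrices.*

*Proof.* Put $B_i=GA_i$. Put $C_i=(A_iG')^\dagger$ in case (a) and $C_i=G'A_i$ in case (b). In both cases $\sum_iB_i\Delta C_i^\dagger=\Delta$. Choose positive definite $Q,Q'$ with

$$\sum_iB_i^\dagger QB_i=\rho(G)Q,\qquad\sum_iC_iQ'C_i^\dagger=\rho(G')Q'.$$

Set $X=\Delta Q'^{-1}$ and $\|Y\|_*^2=\operatorname{Tr}Y^\dagger QYQ'$. Expanding the squares gives

$$\sum_i\|B_iX-XC_i\|_*^2=\big[\rho(G)+\rho(G')-2\big]\,\|X\|_*^2. \tag{15}$$

Hence $\theta:=-\psi(G)-\psi(G')\ge0$.

(a) If $G'=G$ and $\theta=0$, then $Z=XG^\dagger$ solves $B_iZ=ZB_i^\dagger$ for all $i$. The solutions of these equations are closed under taking adjoints, so there is a nonzero Hermitian solution $Z$. Its kernel is invariant under all $B_i^\dagger$, and is therefore trivial by (4). Take $K=Z^{-1}G$.

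(b) Normalize $\|X\|=1$ and put $Y=G^{-1}XG'$. By (15), $A_iX-YA_i=O(\sqrt\theta)$ for all $i$.

The exact solutions of $A_iX=YA_i$ are the scalars $X=Y=\lambda$. Indeed, if $X\xi=\lambda\xi$ with $\xi\ne0$, then $(Y-\lambda)A_i\xi=0$. The vectors $A_i\xi$ span $\mathbb C^m$ by (4), so $Y=\lambda$. Then $A_i(X-\lambda)=0$ for all $i$, so $X=\lambda$.

It follows that $X$ and $Y$ both equal $\lambda+O(\sqrt\theta)$ for some scalar $\lambda$. For small $\theta$ we have $|\lambda|\ge1/2$, and $GY=XG'$ gives $G-G'=O(\sqrt\theta)$. For $\theta$ bounded below, the claim follows from compactness. ∎

If $G\ne G'$ solve (7) at the same $z$, then $\Delta=G-G'$ satisfies the hypothesis of (a).

If $z\neq z'$ lie in the closed right half-plane, then $G(z)\ne G(z')$ by (7), and both margins are nonnegative. So (b) shows that

$$1-\Phi_{G(z),G(z')}\ \text{ is invertible.} \tag{16}$$

There is a stronger statement when $a_i=KA_i$ is Hermitian for $0\le i\le d$, with $K$ invertible. Put $g=GK^{-1}$. Then (7) becomes

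$$g^{-1}+\sigma[g]=zK-a_0,\qquad\sigma[X]=\sum_ia_iXa_i. \tag{17}$$

The tuple $(a_i)$ is flat and $ga_i=GA_i$, so the margin is unchanged. We write it as $\psi(g)$. Since the $a_i$ are Hermitian, $\psi(g^\dagger)=\psi(g)$. The difference of two solutions $g,g'$ of (17) satisfies $g\sigma[\Delta]g'=\Delta$. Lemma 2(b), applied to $(a_i)$ and the pair $g,g'^\dagger$, gives

$$\psi(g)+\psi(g')\le-c\,\|g-g'^\dagger\|^2\qquad\text{for distinct solutions at the same }z. \tag{18}$$

### C. Branch points

Fix a point of the imaginary axis. Subtracting an imaginary constant from $J$ does not change $S$, so we may take the point to be $0$. Near it, $G$ is a holomorphic function $G(w)$ of $w=z^{1/q}$, where we take $q$ minimal. The half-plane corresponds to the sector $|\arg w|\le\pi/2q$.

Equation (7) holds with $z=w^q$ for all small $w$. By minimality, the $q$ solutions $G(\chi w)$ with $\chi^q=1$ are distinct for small $w\ne0$.

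**Lemma 3.** *If $q\ge2$, then $0$ is a contact point, and there is an invertible $K$ for which $KA_0,\dots,KA_d$ and $g_0=G(0)K^{-1}$ are Hermitian. Moreover $q\le3$.*

*Proof.* Since $q\geq2$, the implicit function theorem must fail for (7) at $z=0$. So $G(0)\Sigma[\Delta]G(0)=\Delta$ for some $\Delta\ne0$. As $\psi(0)\ge0$, Lemma 2(a) gives $\psi(0)=0$ and supplies $K$. Equation (17) at $z=0$ shows that $a_0=KA_0$ is Hermitian too.

Put $\Gamma=g_0^{-1}$. Up to sign, the linearization of (17) is $\mathcal H[X]=\Gamma X\Gamma-\sigma[X]$. By the Perron–Frobenius theorem, its kernel is spanned by one positive definite matrix $T^2$, with $T>0$. For the rest of this proof we substitute $g\to T^{-1}gT^{-1}$, $a_i\to Ta_iT$ and $K\to TKT$. The kernel then consists of the scalars, and $\sigma[1]=\Gamma^2$. Since $\mathcal H$ is self-adjoint, its range is the space of traceless matrices.

Write $g=g_0+u+X$, with $u$ scalar and $X$ traceless. The traceless part of (17) determines $X$ as a holomorphic function of $(u,z)$, with $X(u,0)=u^2X_2+u^3X_3+\cdots$. The trace of (17) is then a scalar equation $f(u,z)=0$. It has $q$ distinct roots tending to $0$ with $z$, so $f(u,0)=O(u^q)$ by Hurwitz's theorem.

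Suppose that $q\ge4$. Then (17) at $z=0$ holds up to $O(u^4)$. The terms of order $u^2$, and the trace of those of order $u^3$, give

$$\mathcal H[X_2]=\Gamma^3,\qquad2\operatorname{Tr}\Gamma^3X_2=\operatorname{Tr}\Gamma^4. \tag{19}$$

Following [8], let $V=|\Gamma|^{1/2}$, $U=\operatorname{sign}\Gamma$ and $\mathcal F[Y]=V^{-1}\sigma[V^{-1}YV^{-1}]V^{-1}$. The map $\mathcal F$ is self-adjoint, sends nonzero positive semidefinite matrices to positive definite ones, and fixes $V^2$. Hence $\|\mathcal F[Y]\|_F<\|Y\|_F$ unless $Y$ is a multiple of $V^2$.

For $Y=VX_2V$, the first equation in (19) reads $\mathcal F[Y]=UYU-U\Gamma^2$. The second then gives

$$\|\mathcal F[Y]\|_F^2=\|Y\|_F^2-2\operatorname{Re}\operatorname{Tr}\Gamma^3X_2+\operatorname{Tr}\Gamma^4=\|Y\|_F^2 .$$

So $Y$ is a multiple of $V^2$, and $U\Gamma^2=UYU-\mathcal F[Y]=0$. This contradicts the invertibility of $\Gamma$. ∎

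### D. Behavior near an isolated contact point

Let $0$ be an isolated contact point, and write $z=\epsilon+iy$ with $\epsilon\geq0$.

If $q=1$, then $\psi$ is real analytic in $z$. It is nonnegative on the axis, so $\psi(iy)\asymp y^{2k}$ for an integer $k\ge1$. By (14), $\partial_\epsilon\psi(0)>0$. Thus

$$\psi\asymp\epsilon+y^{2k}. \tag{20}$$

We call such a point *regular*. Branch points are much more constrained.

**Lemma 4.** *At an isolated contact point with $q\ge2$,*

$$\psi\asymp|z|^{-1/q}\big(\epsilon+|z|^\nu\big),\qquad\text{where }(q,\nu)=(2,1),\ (2,2),\ (3,\tfrac43)\text{ or }(3,2). \tag{21}$$

*For type $(2,2)$ this holds for one sign of $y$, and the estimate with $\nu=1$ holds for the other sign. For each type, the continued function $\psi(w)$ vanishes on a curve ending at $w=0$ along which $-\operatorname{Re}z\asymp|z|^\nu$.*

*Proof.* We work with (17). Let $\chi\ne1$ be a $q$-th root of unity. By (18),

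$$\psi(w)+\psi(\chi w)\le-c\,\|g(w)-g(\chi w)^\dagger\|^2. \tag{22}$$

*Step 1: the leading term.* Let $h$ be the homogeneous part of lowest degree of the real analytic function $\psi(w)$. By (14) its degree is at most $q$. Also $h\ge0$ on the sector, and $h(w)+h(\chi w)\le0$ everywhere.

Let $q=2$, so that $\chi=-1$. A quadratic $h$ would be nonpositive everywhere and nonnegative on the sector, hence zero. So $h$ is linear. Either it is positive on the closed sector minus the origin, or it has a simple zero on exactly one boundary ray.

Let $q=3$. If $h$ had odd degree, then $h(w)+h(\chi w)$ would be odd and nonpositive, hence zero. Using this three times would give $h=-h$. So $h$ is quadratic. Since $e^{2\pi i/3}e^{i\pi/6}=-e^{-i\pi/6}$, we get $h(e^{i\pi/6})+h(e^{-i\pi/6})\le0$. Both terms are nonnegative, so both vanish. Thus $h$ has simple zeros on both boundary rays and is positive between them.

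In both cases $h$ has degree $q-1$. So $g(w)-g_0$ vanishes to some order $p\le q-1$. Since $\chi^p\neq1$,

$$\|g(w)-g(\chi w)\|\ge c|w|^{q-1}. \tag{23}$$

*Step 2: a strict inequality on the axis.* We claim that, for small $w$,

$$\psi(w)+\psi(\chi w)\le-c|w|^{2q}\qquad\text{if }w^q\text{ is imaginary and }\psi(w)>0. \tag{24}$$

Subtract the adjoint of (17) for $g(\chi w)$ from (17) for $g(w)$. For imaginary $z$ this gives

$$|z|\,\|K+K^\dagger\|\le C\,\|g(w)-g(\chi w)^\dagger\|.$$

If $K+K^\dagger\ne0$, then (24) follows from (22).

If $K+K^\dagger=0$, then $g(w)^\dagger$ solves the same equation as $g(w)$. Since $\psi(w)>0$, the inequality (18) forces $g(w)=g(w)^\dagger$. Now (24) follows from (22) and (23).

*Step 3: the order along the boundary rays.* Put $f_\pm(r)=\psi(re^{\pm i\pi/2q})$. These functions are real analytic near $r=0$. They are positive for small $r>0$, because the contact point is isolated. Let $j_\pm$ be their orders of vanishing.

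Let $q=2$, and consider a ray on which $h$ vanishes, with function $f$ and order $j\ge2$. By (24), $f(r)+f(-r)\le-cr^4$ for small $r>0$. This excludes even $j$, and it excludes $j\ge5$. So $j=3$.

Let $q=3$, so that $j_\pm\ge3$. By (24),

$$f_+(r)+f_-(-r)\le-cr^6,\qquad f_-(r)+f_+(-r)\le-cr^6 .$$

If $j_+\ne j_-$, one of the left sides is positive. So $j_+=j_-=j$. For the same reason $j$ is odd, and the right sides force $j\le6$. So $j=3$ or $5$.

*Step 4: conclusion.* Suppose first that $q=2$ and $h$ is positive on the closed sector. Then $\psi\asymp|z|^{1/2}$, also in a slightly wider sector. The curve $\psi=0$ is tangent to the zero line of $h$, which $z=w^2$ maps to a ray in the open left half-plane. This is type $(2,1)$.

Otherwise write $w=re^{i\phi}$ and $\psi=r^{q-1}\tilde h(r,\phi)$, with $\tilde h$ real analytic. Let $\phi_0$ be a boundary ray on which $h$ vanishes. The zero is simple, so on the adjacent half of the sector

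$$\psi\asymp r^j+r^{q-1}|\phi-\phi_0|,\qquad\epsilon=r^q\cos q\phi\asymp r^q|\phi-\phi_0|.$$

This is (21) with $\nu=(j+1)/q$. For $q=2$, the other half of the sector has $\psi\asymp r$. By the implicit function theorem, $\tilde h$ vanishes just outside the sector, at an angular distance $\asymp r^{j-q+1}$ from the ray. There $-\operatorname{Re}z\asymp r^{j+1}=|z|^\nu$. ∎

### E. Calculation of the exponent

Plancherel's theorem gives

$$\hat S(2\epsilon+i\omega)=\frac1{2\pi}\int\big\langle R(\epsilon+iy),R(\epsilon+iy+i\omega)\big\rangle\,dy. \tag{25}$$

The integrand is $O(y^{-2})$ at infinity. For $\omega=0$ it is comparable to $1/\psi$ on bounded sets, by (13). For fixed $\omega\ne0$ it stays bounded as $\epsilon\to0$, by (9) and (16). There are three cases.

*Case 1: infinitely many contact points.* The Puiseux expansion at an accumulation point shows that they fill an interval. On a subinterval free of branch points, $\psi\le C\epsilon$. Together with (14), this gives $\hat S(2\epsilon)\asymp1/\epsilon$. We set $\gamma_*=0$.

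*Case 2: finitely many contact points, not all of type $(2,1)$.* Assign the local exponent $\gamma_{\rm loc}=1/2k$ to a regular point, and

$$\gamma_{\rm loc}=\frac{1+1/q}{\nu} \tag{26}$$

to a branch point. By (20) and (21), a neighborhood of the point contributes to $\int dy/\psi$ an amount of order

- $\epsilon^{\gamma_{\rm loc}-1}$ if $\gamma_{\rm loc}<1$;
- $\log(1/\epsilon)$ for type $(3,\frac43)$, where $\gamma_{\rm loc}=1$;
- $1$ for type $(2,1)$.

Let $\gamma_*\le1$ be the smallest local exponent.

We finish Cases 1 and 2 together. By Lemma 1, $\hat S(2\epsilon)$ is of order $\epsilon^{\gamma-1}\log^\kappa(1/\epsilon)$ if $\gamma<1$, of order $\log^{\kappa+1}(1/\epsilon)$ if $\gamma=1$, and bounded if $\gamma>1$. Comparison gives $\gamma=\gamma_*$ and $\kappa=0$.

Lemma 1 then also gives $\hat S(2\epsilon+i\omega)/\hat S(2\epsilon)\to P_\omega/P_0$. For $\omega\neq0$ the numerator is bounded and the denominator diverges. So $P$ is constant, and $S(t)\sim Ct^{-\gamma_*}$.

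*Case 3: finitely many contact points $iy_l$, all of type $(2,1)$.* For the moment we allow that there are none. By Lemma 3, $G$ continues across every other point of the axis with $\psi>0$. At each $iy_l$ it continues into a sector of opening greater than $\pi$. The coefficients (6) continue $R$ to this region as an $L^2$-valued holomorphic function. By (13), $\|R\|_2\le C|z-iy_l|^{-1/4}$ near $iy_l$.

In $e^{tx}=(2\pi i)^{-1}\oint e^{tz}R(z)\,dz$, move the contour into the open left half-plane, except for two short segments meeting at each $iy_l$. This gives

$$e^{tx}=\sum_le^{iy_lt}Y_l(t)+O(e^{-ct}),\qquad\|Y_l\|_2\le Ct^{-3/4},\qquad\|\dot Y_l\|_2\le Ct^{-7/4}.$$

Criticality therefore requires at least one contact point.

For $l\ne l'$, the kernel (9) is bounded on the corresponding segments by (16). Hence $\langle Y_l,Y_{l'}\rangle=O(t^{-2})$. It follows that $S(t)\le Ct^{-3/2}$, and that $S(t+u)-S(t)=O(t^{-2})$ for each fixed $u$. With (10) and (12), the first estimate gives $\gamma=3/2$ and $\kappa=0$. The second shows that $P$ is constant. Thus $S(t)\sim Ct^{-3/2}$.

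In all three cases $\gamma$ belongs to the set (1). If $\gamma>1/2$, every contact point is a branch point, and Lemma 3 applies to it.

### F. Examples

#### 1. Locating the threshold

Call a solution $(z,G)$ of (7) *marginal* if $\psi(G)=0$. For a flat block ensemble, let $a$ be the real number for which $J-a$ is critical. By Sec. IV E there is a marginal solution with $\operatorname{Re}z=a$.

By Lemma 2(a), there is no marginal solution at any point where $\psi(G(z))>0$. So $a$ is the largest real part of $z$ among marginal solutions, and those attaining it give exactly the contact points.

#### 2. The exponents $0$ and $1/2k$

The ensemble $J=iH$ has $S\equiv1$.

For $k\ge1$ we use the polynomials of Thomson's maximally flat delay filter [16],

$$p(z)=\sum_{j=0}^k\frac{(k+j)!}{(k-j)!\,j!\,2^j}\,z^{k-j}.$$

They satisfy $zp''-2(z+k)p'+2kp=0$, and their zeros $d_1,\dots,d_k$ have negative real parts [16]. Let $m=k$ and $D=\operatorname{diag}(d_l)$. With $X$ an $N\times N$ Ginibre matrix, put

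$$J=D+\big(k|\operatorname{Re}D|\big)^{1/2}X .$$

This ensemble is flat. Here $\Sigma=0$ and $G=(z-D)^{-1}$, so

$$\rho(z)=\sum_l\frac{|\operatorname{Re}d_l|}{|z-d_l|^2},\qquad\rho(iy)=\operatorname{Re}\frac{p'(iy)}{p(iy)}.$$

Consider the polynomial $\Omega(z)=p(z)p(-z)-\frac12[p'(z)p(-z)+p(z)p'(-z)]$. The differential equation gives $z\Omega'=2k\Omega$, so $\Omega=(-1)^kz^{2k}$. Hence $\psi(iy)=y^{2k}/|p(iy)|^2$.

Moreover, $\rho$ decreases strictly with $\operatorname{Re}z\ge0$. So the ensemble is critical, its only contact point is $0$, and $\gamma=1/2k$.

#### 3. The exponents $3/2$, $1$, $3/4$ and $2/3$

Let $b$ be a real, diagonal, invertible $m\times m$ matrix with $\operatorname{tr}b^2=1$. Define

$$v_0=-\operatorname{tr}b,\qquad D=v_0-b^{-1},\qquad\Lambda(v)=v+\operatorname{tr}(v-D)^{-1}.$$

Then $\Lambda(v_0+u)=u^2\operatorname{tr}[b^3(1+ub)^{-1}]$. So $v_0$ is a zero of $\Lambda$ of multiplicity $q_0=2$ if $\operatorname{tr}b^3\ne0$, and $q_0=3$ otherwise. If $b$ has two different positive entries, $\Lambda$ has another real zero, between two of its poles.

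Let $v_1$ be any real zero of $\Lambda$, possibly $v_0$ itself. With $H$ an $N\times N$ GUE matrix, put

$$W=(v_1-D)^{-1},\qquad J=(i+\eta W)^{-1}(D+H), \tag{27}$$

where $\eta>0$ is small and fixed. This ensemble is flat. Equation (17) applies with $K=i+\eta W$ and $\sigma[g]=\operatorname{tr}g$. Every solution is diagonal and satisfies

$$g^{-1}=v-D+\eta zW,\qquad v=iz-\operatorname{tr}g,\qquad\psi=1-\operatorname{tr}gg^\dagger. \tag{28}$$

Consider any marginal solution. Since $\operatorname{tr}gg^\dagger=1$, the matrix $g$ is bounded and has an entry of modulus at least $1$. By (28), $|z|\le2+\|D\|$, and $v$ is bounded as well. The constants in the error terms below are therefore independent of $\eta\le1$.

Put $\mu=\operatorname{tr}Wgg^\dagger$, which is real and bounded. Multiplying the first equation of (28) by $gg^\dagger$ and taking the trace gives

$$z(i+\eta\mu)=2\operatorname{Re}\operatorname{tr}g+\operatorname{tr}Dgg^\dagger .$$

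The right side is real, so

$$\operatorname{Re}z=-\eta\mu\operatorname{Im}z. \tag{29}$$

Next put $\delta=v-v_1$. By (28), $W-g=gW(\delta+\eta zW)$. Take the trace of this identity, using $\operatorname{tr}W=-v_1$. Then take the trace of its product with $g^\dagger$. The results are

$$\delta\,(\operatorname{tr}gW-1)=-iz+O(\eta|z|),\qquad\overline{\operatorname{tr}gW}-1=\delta\mu+O(\eta|z|).$$

Together they give $|\delta|^2\mu=-iz+O(\eta|z|)$. Taking the real part and using (29), we find that every marginal solution satisfies

$$|v-v_1|^2\operatorname{Re}z=-\eta\,|z|^2\,[1+O(\eta)]. \tag{30}$$

For small $\eta$, a marginal solution thus has $\operatorname{Re}z<0$ unless $z=0$. The pair $z=0$, $g=b$ is a marginal solution. So the ensemble is critical and $0$ is its only contact point. By (18), the boundary value of $g$ there is $b$.

Near this point, (28) gives $iz=\Lambda(v)+O(\eta|z|)$. Hence $|v-v_0|\asymp|z|^{1/q_0}$, so $q_0$ divides $q$. Since $q\le3$, we have $q=q_0$.

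The curve in Lemma 4 consists of marginal solutions, so (30) determines $\nu$. It gives $\nu=2-2/q$ if $v_1=v_0$, and $\nu=2$ otherwise. All four types are obtained:

| $b$ proportional to | zero $v_1$ | $(q,\nu)$ | $\gamma$ |
|---|---|---|---|
| $(1)$ | $v_1=v_0$ | $(2,1)$ | $3/2$ |
| $(1,-1)$ | $v_1=v_0$ | $(3,4/3)$ | $1$ |
| $(1,2)$ | $v_1\ne v_0$ | $(2,2)$ | $3/4$ |
| $(3,4,5,-6)$ | $v_1\ne v_0$ | $(3,2)$ | $2/3$ |

The last line uses $3^3+4^3+5^3=6^3$. The second line is the ensemble (2). Its factor $H-b$ is the standard Hermitian model of a closing gap [17].

## V. Summary and discussion of the results

With $S(t)$ defined by the limit (5), Secs. III and IV prove the following.

**Theorem 1.** *Let $J$ be a flat, critical block ensemble.*

1. *There are $C>0$ and an exponent $\gamma$ in the set (1) such that $S(t)\sim Ct^{-\gamma}$ as $t\to\infty$.*
2. *If $\gamma>1/2$, there are a real $y$ and a deterministic invertible $m\times m$ matrix $K$ such that $K(J-iy)$ is Hermitian for every realization of $J$.*

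*Conversely, every value in (1) is the exponent of some flat, critical block ensemble.*

**Theorem 2.** *Every critical polynomial ensemble satisfies $S(t)\ge c(1+t)^{-3/2}$ for all $t\ge0$, with some $c>0$. The exponent $3/2$ cannot be lowered.*

The four exceptional exponents have a simple interpretation. A flat Hermitian ensemble has square-root edges and cube-root cusps [8]. These correspond to $q=2$ and $q=3$, and produce the numerator of (26). The factor $K^{-1}$ bends the spectrum away from the imaginary axis with order of contact $\nu$, which produces the denominator.

One might expect to obtain arbitrarily high orders of contact by tuning parameters, as is possible at regular points. The inequality (24) rules this out. At a branch point, either $\nu\le2$ or the contact points fill a segment of the axis. This is why only four exponents exceed $1/2$.

The hypotheses of Theorem 1 cannot simply be dropped. A deterministic nilpotent $2\times2$ Jordan block is a block ensemble that is not flat, and it has $S(t)\sim t^2/2$. The polynomial ensemble $-(2-H)^4$ has $\gamma=3/8$, by the semicircle law.

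## VI. Implications

### A. Effect of weak non-Hermitian noise

Add to any block ensemble a nonzero multiple of an independent matrix from Girko's ensemble with $|\tau|<1$, and tune the sum to threshold. The sum is flat. Its coefficients include a nonzero matrix $A$ together with a nonzero imaginary multiple of $A$, and no invertible $K$ makes both Hermitian.

Theorem 1 then gives $S(t)\ge c(1+t)^{-1/2}$. However weak the noise, no choice of the remaining block structure removes the slow relaxation found in [2].

### B. Response to forcing

In the limiting model with extra damping $\epsilon$, the mean square response to a force of frequency $y$ and random direction is $\|R(\epsilon+iy)\|_2^2$. The stationary variance under white noise is $\hat S(2\epsilon)$.

Suppose that a flat, critical block ensemble has a single contact point, at the origin. Equations (13), (20) and (21) give the following orders of magnitude. The response is taken at $\epsilon\to0$, and for $\gamma=3/4$ on the side of $y=0$ where it is larger.

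| $\gamma$ | response at small $y$ | stationary variance |
|---|---|---|
| $3/2$ | $\lvert y\rvert^{-1/2}$ | bounded |
| $1$ | $\lvert y\rvert^{-1}$ | $\log(1/\epsilon)$ |
| $3/4$ | $\lvert y\rvert^{-3/2}$ | $\epsilon^{-1/4}$ |
| $2/3$ | $\lvert y\rvert^{-5/3}$ | $\epsilon^{-1/3}$ |
| $1/2k$ | $\lvert y\rvert^{-2k}$ | $\epsilon^{-1+1/2k}$ |

In particular, the ensemble (2) converts white noise into $1/f$ noise at low frequencies.

## VII. Conclusions

We have determined how far the decay laws of Mehlig and Chalker can be changed by structure in a Gaussian matrix. In flat block ensembles at threshold, their exponent $1/2$ can be exceeded only through a hidden Hermitian structure, and then only by the values $2/3$, $3/4$, $1$ and $3/2$. No critical polynomial ensemble exceeds $3/2$.

All results take $N\to\infty$ first. We have not determined the range of times over which the new laws hold at finite $N$, or the full set of exponents without flatness.
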